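# The price of depth in the proximal ADMM with anti-triangular constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Su and Huang (2026) proved that the proximal Alternating Direction Method of Multipliers (ADMM), with one penalty per constraint row, converges on nonconvex problems with block anti-upper triangular constraints. The parameters that they require grow exponentially with the number $m$ of rows. In this paper, we determine the necessary growth for the basic system of depth $m$, a chain of $m$ smooth blocks attached to one nonsmooth block. We optimize over all fixed penalties and proximal weights that guarantee global convergence. Up to logarithmic factors, the optimal iteration complexity is $m^{1+\sqrt7}L\delta/\varepsilon^2$, where $L$ is the smoothness constant, $\delta$ is the initial gap and $\varepsilon$ is the accuracy. It is attained by explicit power laws. If all rows share one penalty, the optimal exponent is $4$. Separate penalties therefore save a polynomial factor, even though all rows have the same coefficients.

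## 1. Introduction

We consider the problem

$$
\min_{y,x_1,\dots,x_m\in\mathbb R^d}\ g(y)+\sum_{i=1}^m f_i(x_i)\quad\text{s.t.}\quad
\begin{bmatrix} & & & -I& I\\ & & -I& I& \\ & \cdots&\cdots & & \\ -I& I& & &\end{bmatrix}
\begin{bmatrix}y\\ x_m\\ \vdots\\ x_1\end{bmatrix}=0, \tag{1}
$$

where the $f_i$ are smooth, $g$ may be nonsmooth, and none of them needs to be convex. With $n=m+1$ and $x_n=y$, row $i$ reads $x_i=x_{i+1}$. The matrix is block anti-upper triangular with identity pivots, so it satisfies the row-wise range and injectivity conditions of (Deng et al., 2026). For $m\ge2$, it violates the classical range assumption. Two instances follow.

**Example 1: Consensus along a path.** Agent $i$ holds the loss $f_i$ and communicates with its neighbors. The agent at one end holds a regularizer or a constraint $g$.

**Example 2: Estimation of an initial state.** A state evolves by $z_{t+1}=O_tz_t+b_t$ with $O_t$ orthogonal. Each later state has a smooth misfit, and $z_0$ has a nonsmooth prior. An isometric change of each variable gives (1) and commutes with the algorithm.

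The analysis of Deng et al. bounds the multipliers one row at a time. On (1), the coefficient $c_{1,m}$ in their condition A(4) equals $\sqrt2(1+\sqrt2)^{m-2}$, which forces the parameters to be exponentially large. Large parameters slow the method down. This suggests the following question.

*With the best possible penalties and proximal weights, how does the complexity grow with $m$, and does it help to penalize the rows separately?*

### 1.1. Related works

**Nonconvex ADMM.** Under the range assumption, convergence is established in (Li & Pong, 2015; Hong et al., 2016; Wang et al., 2019), and Themelis and Patrinos (2020) give tight two-block parameter ranges. Complexity bounds without this assumption, such as (Maia et al., 2026), concern the exponent of $\varepsilon$. The closest works are (Deng et al., 2026) and (Li & Yuan, 2025). The latter treats smooth problems with nonlinear dynamics and also selects the penalties successively. Both give sufficient conditions for classes wider than (1). We know of no earlier sharp dependence on $m$, and of no lower bound that covers all choices of the parameters.

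**Dependence on the network.** Wei and Ozdaglar (2012) study the sequential sweep for convex consensus, and França and Bento (2017) tune ADMM for quadratic consensus. For smooth nonconvex problems on a path, Sun and Hong (2019) show that the best decentralized first-order methods need about $m^2L\delta/\varepsilon^2$ rounds, in our normalization. Our lower bound is specific to ADMM and is larger.

**Tools.** We use the feedback and circuit views of algorithms (Zames, 1966; Lessard et al., 2016; Boyd et al., 2024) and classical network theory (Foster, 1924; Richards, 1948). Cycles serve as obstructions to tuning, as in (Goujaud et al., 2023). We also borrow Turán determinants for slowly varying recurrences (Máté & Nevai, 1983) and the contraction property of Dirichlet forms (Beurling & Deny, 1959). Power-law tapers are known as wave absorbers in acoustics (Mironov, 1988).

### 1.2. Contributions

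- We give an explicit parameter rule that is globally convergent and needs $O(m^{1+\sqrt7}L\delta/\varepsilon^2)$ iterations, where $1+\sqrt7\approx3.646$.
- We prove that no globally convergent choice of the $2m+1$ parameters improves this bound by more than a factor $O(\log^9m)$.
- With a common penalty and arbitrary proximal weights, we show that the optimal order is $m^4$, up to a factor $O(\log^5m)$.

### 1.3. Notation

We write $[m]=\{1,\dots,m\}$, $\Delta x^k=x^k-x^{k-1}$ and $\Phi=g+\sum_if_i$. The symbol $\partial$ denotes the limiting subdifferential. The relations $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants, whereas $C_m$ denotes constants that may depend on $m$ and $L$. We fix

$$a=\frac{1+\sqrt7}{6}\approx0.608,\qquad 6a^2-2a-1=0 .$$

### 1.4. Organization

Section 2 presents the algorithm and the upper and lower bounds. Section 3 concludes. All proofs are in Appendix A.

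## 2. The proximal ADMM on a chain

Let $\beta_1,\dots,\beta_m>0$ and $q_1,\dots,q_n\ge0$. The augmented Lagrangian of (1) is

$$\mathcal L=g(y)+\sum_{i=1}^m\Big(f_i(x_i)+\langle\lambda_i,x_i-x_{i+1}\rangle+\tfrac{\beta_i}2\|x_i-x_{i+1}\|^2\Big).$$

Algorithm 1 is the method of (Deng et al., 2026) with proximal operators $q_iI$.

> **Algorithm 1 (pADMM).** For $k=1,2,\dots$:
> 1. For $i=n,n-1,\dots,1$, let $x_i^k$ minimize $\mathcal L+\frac{q_i}2\|x_i-x_i^{k-1}\|^2$ over $x_i$, with all other variables at their latest values.
> 2. For $i\in[m]$, set $\lambda_i^k=\lambda_i^{k-1}+\beta_i(x_i^k-x_{i+1}^k)$.

Set $\beta_0=\beta_n=0$ and $\lambda_0=\lambda_n=0$. The optimality conditions and the multiplier update give

$$u_i^k+\lambda_i^k-\lambda_{i-1}^k+\beta_{i-1}\Delta x_{i-1}^k+q_i\Delta x_i^k=0,\qquad i\in[n],\tag{2}$$

$$\Delta\lambda_i^k=\beta_i(x_i^k-x_{i+1}^k),\qquad i\in[m],\tag{3}$$

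where $u_i^k=\nabla f_i(x_i^k)$ for $i\in[m]$ and $u_n^k\in\partial g(y^k)$.

**Assumption 1.** *The function $g$ is proper, lower semicontinuous and coercive. Each $f_i$ is bounded from below and has an $L$-Lipschitz gradient.*

A point is *consistent* if $x_i=y$ and $\lambda_i=-\sum_{l\le i}\nabla f_l(y)$ for all $i\in[m]$. The residual and the total weight are

$$\rho_k=\operatorname{dist}(0,\partial\Phi(y^k))+L\sum_{i=1}^m\|x_i^k-y^k\|,\qquad W=\sum_{i=1}^m\beta_i+\sum_{i=1}^nq_i .$$

### 2.1. Upper bound

We consider the two rules in Table 1. In both, $\Lambda=C_1L$ and $q_n=C_2\Lambda V$, so that $W\asymp LV$. The quantity $H$ is used only in the analysis.

*Table 1. Two parameter rules, for $i\in[m]$.*

| Rule | $\beta_i$ | $q_i$ | $V$ | $H$ |
|---|---|---|---|---|
| Separate | $\Lambda\, i^{3a}$ | $2\Lambda m^{4a}i^{-a}-\beta_{i-1}$ | $m^{6a}=m^{1+\sqrt7}$ | $\sqrt2\,m^{2a}$ |
| Common | $\Lambda m^2$ | $\Lambda m^2$ | $m^4$ | $m$ |

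**Theorem 1** (Global convergence and complexity). *There are absolute constants $C_1,C_2$ such that the following holds for both rules, for all $m$ and $d$, under Assumption 1.*

*(i) From any initial point, the iterates are bounded and every limit point is a KKT point of (1).*

*(ii) If $\Phi$ has the Kurdyka–Łojasiewicz (KL) property, for example if it is semialgebraic, then the iterates have finite length and converge.*

*(iii) From a consistent initial point, $\sum_{k\ge1}\rho_k^2\le18\,q_n\,(\Phi(y^0)-\inf\Phi)$.*

Informally, (2)–(3) describe a weakly damped wave on the chain. Negative curvature of the $f_i$ amplifies the wave, and its echo disturbs the update of $y$. The separate rule slows the wave near the far end, where it is damped while it meets few of the $f_i$. The proof rests on the following estimate.

**Lemma 1** (Frequency estimate). *Take either rule with $\Lambda=1$. For $\omega\in(0,\pi]$, let*

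$$s=1-e^{-\mathrm i\omega},\quad\sigma=|s|,\quad\bar\sigma=\max\{\sigma,1/H\},\quad\Gamma=\sqrt{V\bar\sigma}.$$

*Suppose $x,\lambda,u\in\mathbb C^m$ and $x_n=y\in\mathbb C$ satisfy (2)–(3) for $i\in[m]$, with $\Delta$ replaced by multiplication by $s$. Put $X=\|u\|+\Gamma|y|$ and $v=\sum_{i\le m}(\beta_i+q_i)x_i$. Then*

$$\|x\|\lesssim X,\qquad |v|+\frac{\sqrt m}{\sigma}\|x-y\mathbf 1\|\lesssim\frac{\Gamma X}{\bar\sigma}.$$

### 2.2. Lower bound

We call the parameters *safe* if every bounded sequence generated by Algorithm 1 converges whenever $d=1$ and the data are semialgebraic and satisfy Assumption 1. Every global convergence theorem of the form of Theorem 1(ii) implies safety. Since $d=1$, scalar proximal terms entail no loss of generality here.

Define

$$R_i=\sum_{l=i}^m\frac1{\beta_l},\qquad M_i=\beta_i+\beta_{i-1}+q_i .$$

A *segment* $S$ is a nonempty class of indices $i\in[m]$ with the same value of $\lfloor\log_{9/8}R_i\rfloor$. Segments are intervals. Put

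$$n_S=|S|,\quad R_S=\min_{i\in S}R_i,\quad M_S=\sum_{i\in S}M_i,\quad t_S=\sqrt{R_SM_S/8},\quad J(t)=1+\max_S\min\{n_S,t_S/t\}.$$

The next lemma gives one necessary condition for each source of nonconvexity.

**Lemma 2** (Necessary conditions). *Safe parameters satisfy $L\sum_iR_i\le m$. Suppose in addition that $m\ge2$ and $W\le Lm^4$. Then there are $O(\log m)$ segments, and each has $t_S\ge n_S-1$. Every segment with $t_S\ge\max\{2,m/\log^3m\}$ satisfies*

$$\min\{t_S,\,Ln_SR_S\}\lesssim J(t_S)\log^2m,\tag{4}$$

$$t_SM_S\lesssim W\,J(t_S)\log^3m.\tag{5}$$

**Theorem 2** (Lower bound on the weight). *Let $m\ge2$. All safe parameters satisfy $W\gtrsim Lm^{1+\sqrt7}/\log^9m$. If $\beta_1=\dots=\beta_m$, then $W\gtrsim Lm^4/\log^5m$.*

### 2.3. Optimal iteration complexity

Fix $\delta>0$. Let $K_\varepsilon$ be the worst-case number of iterations needed to reach $\rho_k\le\varepsilon$. The worst case is taken over all data satisfying Assumption 1 and all consistent initial points with $\Phi(y^0)-\inf\Phi\le\delta$. Define the cost $\mathcal C=\limsup_{\varepsilon\to0}\varepsilon^2K_\varepsilon/(L\delta)$.

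**Theorem 3** (Optimal tuning). *Every choice of parameters has $\mathcal C\ge W/(4L)$. Consequently, for $m\ge2$,*

$$\frac{m^{1+\sqrt7}}{\log^9m}\lesssim\inf_{\rm safe}\mathcal C\lesssim m^{1+\sqrt7},\qquad\quad\frac{m^4}{\log^5m}\lesssim\inf_{\substack{\rm safe\\ \beta_1=\dots=\beta_m}}\mathcal C\lesssim m^4 .$$

## 3. Conclusion

On a chain, the exponential parameter growth in the existing theory can be replaced by a power of $m$. The optimal exponent is $1+\sqrt7$ with separate penalties and $4$ with a common penalty. The lower bounds hold for every class of anti-triangular problems that contains (1). We have not removed the logarithmic gaps. Our results also do not cover parameters that vary with $k$, or give upper bounds for general anti-triangular matrices.

## A. Appendix

### A.1. The transfer matrix

Let $\mathbf T(p)$ be the $n\times n$ tridiagonal matrix with

$$\mathbf T_{ii}=(\beta_i+\beta_{i-1})p+q_i/p,\qquad \mathbf T_{i,i+1}=-\beta_ip,\qquad\mathbf T_{i+1,i}=-\beta_i(p-1/p).$$

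Let $\mathbf T_0(p)$ be its leading $m\times m$ block, and put $z=p/(p-1)$. The sequences $z^kx$, $z^ku$ and $\lambda_i^k=z^kp\beta_i(x_i-x_{i+1})$ satisfy (2)–(3) exactly when $\mathbf T(p)x+u=0$. The line $\operatorname{Re}p=1/2$ corresponds to $|z|=1$, $z\ne1$, and $\operatorname{Re}p<1/2$ corresponds to $|z|<1$. Note that $\mathbf T(-p)=-\mathbf T(p)$, and that $\mathbf T(1)$ is triangular with diagonal entries $M_i$.

Let $G$ be the $m\times m$ matrix of the form $\sum_{i\le m}\beta_i(x_i-x_{i+1})^2$ with $x_n=0$. Its inverse is $(G^{-1})_{ij}=\min\{R_i,R_j\}$. Define

$$D(p)=\frac{p^m\det\mathbf T_0(p)}{\det G},\qquad T(p)=\frac{\det\mathbf T(p)}{\det\mathbf T_0(p)},\qquad F(p)=\frac W{T(p)},\qquad\mathcal N(t)=\log\frac{D(t)}{t^{2m}}.$$

**Lemma 3.** *(i) If $\operatorname{Re}p>0$ and $C\succeq0$ is diagonal, then $\mathbf T(p)+C$ and its leading $m\times m$ block are nonsingular.*

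*(ii) $D(p)=\prod_{l=1}^m(p^2+\eta_l^2)$ with real $\eta_l$. In particular, $\mathcal N$ is nonnegative and nonincreasing on $(0,\infty)$.*

*(iii) $F(p)=p+h(p)$, where $h(p)=\sum_l\gamma_lp/(p^2+\zeta_l^2)$ with $\gamma_l,\zeta_l\ge0$. In particular, $F(t)/t$ is nonincreasing and $th(t)$ is nondecreasing on $(0,\infty)$.*

*Proof.* Gaussian elimination on $\mathbf T(p)+C$ has pivots $T_i+\beta_ip$, where $T_1=C_{11}+q_1/p$ and

$$T_{i+1}=C_{i+1,i+1}+\frac{q_{i+1}}p+\beta_i\frac{1+p\tau}{p+\tau},\qquad\tau=\frac{T_i}{\beta_i}.$$

The last fraction equals $(p+\tau)^{-1}+(1/p+1/\tau)^{-1}$, with the second term omitted if $\tau=0$. By induction, all pivots have positive real part, which proves (i). The polynomial $D$ is monic and even, so (ii) follows.

For $C=0$ we have $T=T_n$, and the recursion gives $pT(p)\to W$ as $p\to\infty$. Thus $F$ is real, rational and odd, it has positive real part for $\operatorname{Re}p>0$, and $F(p)/p\to1$. Foster's theorem states that such a function has the form in (iii). ∎

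When $y$ and $u_1,\dots,u_m$ are prescribed, (2)–(3) for $i\in[m]$ form a causal linear recursion for $(x,\lambda)$. This recursion is exponentially stable. Indeed, Lemma 3(i) excludes eigenvalues $z\ne1$ with $|z|\ge1$. For $z=1$, the homogeneous equations give $x=0$ and then $\lambda=0$.

### A.2. Proof of Lemma 1

Put $w_i=\beta_{i-1}+q_i$ and $\kappa=\sigma H$. Both rules have $\beta_i\le q_i$, $w_i\le2q_i$, $\Gamma\gtrsim m$ and $\Gamma^2\gtrsim\beta_m$. The equations can be written as

$$x_{i+1}=x_i-s\lambda_i/\beta_i,\qquad\lambda_{i+1}=(1-s^2)\lambda_i-sw_{i+1}x_{i+1}-u_{i+1}.\tag{6}$$

Let $\kappa_0\le1$ be a small absolute constant, chosen in Steps 2 and 3.

**Step 1: an energy identity.** Let $\tilde\lambda=\lambda_m-s\beta_mx_m$ and $\mathcal E=\sigma^2\sum_{i\le m}(|\lambda_i|^2/\beta_i+w_i|x_i|^2)$. Multiply (2) by $\bar x_i$, sum over $i\in[m]$, and use $\operatorname{Re}s=\sigma^2/2$. This gives

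$$\frac{\sigma^2}2\sum_{i\le m}\Big(\beta_i\Big|\frac{\lambda_i}{\beta_i}-x_i\Big|^2+q_i|x_i|^2\Big)=-\operatorname{Re}\Big(\sum_{i\le m}u_i\bar x_i+\tilde\lambda\bar y\Big).$$

The left side is at least $\mathcal E/8$. For $\kappa\ge\kappa_0$, it suffices to prove

$$\|x\|+|\lambda_m|/\Gamma\lesssim\sqrt{\mathcal E}+X.\tag{7}$$

Indeed, $|s\beta_mx_m|\le\sqrt{\beta_m\mathcal E}\lesssim\Gamma\sqrt{\mathcal E}$, so (7) and the identity give $\mathcal E\lesssim(\sqrt{\mathcal E}+X)X$. Hence $\|x\|+|\tilde\lambda|/\Gamma\lesssim X$. Summing (2) gives $sv=-\tilde\lambda-\sum_iu_i$. The lemma follows because $\bar\sigma\asymp\sigma$ and $\Gamma\gtrsim m$.

**Step 2: the common rule.** Suppose $\kappa\le\kappa_0$, so that $\Gamma=m^{3/2}$. Let $\lambda_*=\max_i|\lambda_i|$. By (6), we have $|x_i-y|\le\sigma\lambda_*/m$ and

$$\lambda_*\lesssim\sqrt m\|u\|+\sigma m^3|y|+\kappa^2\lambda_* .$$

For small $\kappa_0$, this gives $\lambda_*\lesssim\sqrt mX$. Thus $\|x-y\mathbf 1\|\lesssim\sigma X$, $\|x\|\lesssim X$ and $|v|\lesssim m^{5/2}X$, as required.

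Suppose $\kappa\ge\kappa_0$. By (6) and the Cauchy–Schwarz inequality, $\|x-y\mathbf 1\|\le\sqrt{\mathcal E}$. Let $\ell=\min\{m,\lceil1/\sigma\rceil\}\asymp1/\sigma$. One of the last $\ell$ indices has $|\lambda_i|^2\lesssim m^2\mathcal E/\sigma$. Propagate (6) from this index, using $|1-s^2|^\ell\lesssim1$. We get $|\lambda_m|\lesssim m\sqrt{\mathcal E/\sigma}+\sqrt m\|u\|$. Since $m/\sqrt\sigma\lesssim\Gamma$, (7) holds.

From now on we use the separate rule. Then

$$\beta_i=i^{3a},\quad w_i=H^2i^{-a},\quad\Gamma\asymp H\sqrt{\max\{\kappa,1\}},\quad\phi_i:=\sigma\sqrt{w_i/\beta_i}=\kappa i^{-2a}\ge\sigma .$$

Since $a>1/2$, the sequence $i\phi_i$ decreases.

**Step 3: the nonoscillatory indices.** Suppose $\sigma^2m\le1$, $0\le j<m$ and $(j+1)\phi_{j+1}\le\kappa_0$. Let $\lambda_*=\max_{i>j}|\lambda_i|$. By (6),

$$|x_i-y|\lesssim\sigma i^{1-3a}\lambda_*\quad(i>j),\qquad\lambda_*\lesssim|\lambda_j|+\sqrt m\|u\|+\sigma\sum_{i>j}w_i|x_i| .$$

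We have $\sigma^2\sum_{i>j}w_ii^{1-3a}\lesssim\kappa^2(j+1)^{2-4a}\le\kappa_0^2$. For small $\kappa_0$, it follows that

$$\lambda_*\lesssim|\lambda_j|+\sqrt m\|u\|+\kappa Hm^{1-a}|y|,\qquad\Big(\sum_{i>j}|x_i-y|^2\Big)^{1/2}\lesssim\sigma(j+1)^{3/2-3a}\lambda_* .\tag{8}$$

If $\kappa\le\kappa_0$, take $j=0$. Then $\lambda_*\lesssim\sqrt mX$ and $\|x-y\mathbf 1\|\lesssim\sigma\sqrt mX$, so $\|x\|\lesssim X$. Moreover,

$$|v|\lesssim\sum_iw_i|x_i|\lesssim H^2(m^{1-a}|y|+\sigma\lambda_*)\lesssim H^2X .$$

Since $\Gamma/\bar\sigma\asymp H^2$, the lemma holds in this case.

**Step 4: high frequencies.** Let $\kappa\ge\kappa_0$, and let $i_0\asymp\kappa^{1/(2a)}$ be the least positive integer with $\kappa i_0^{-2a}\le1/2$. If $\sigma>m^{-a}$ or $2i_0>m$, then $\sigma\gtrsim m^{-a}$. Hence $\sigma^2w_i\gtrsim1$ for all $i$, and $\beta_m/\sigma^2\lesssim V\sigma$. Both bounds in (7) now follow from the definition of $\mathcal E$.

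**Step 5: intermediate frequencies.** It remains to treat $\kappa\ge\kappa_0$ with $\sigma\le m^{-a}$ and $2i_0\le m$. Here $i_0\lesssim\sqrt m$, so $\sigma i_0\lesssim1$. Let $j$ be the least index in $[2i_0,m]$ with $j\phi_j\le\kappa_0$, or $j=m$ if there is none. Then $j\lesssim\kappa^{1/(2a-1)}$. Put

$$b_i=\sqrt{\beta_iw_i}=Hi^a,\qquad\psi_i=(\sqrt{b_i}\,x_i,\ \mathrm i\lambda_i/\sqrt{b_i})^{\rm T}.$$

Then $\mathcal E=\sigma\sum_i\phi_i\|\psi_i\|^2$. Since $s=\mathrm i\sigma(1+O(\sigma))$, equation (6) becomes, for $i\ge i_0$,

$$\psi_{i+1}=(A_i+\tilde A_i)\psi_i-\begin{bmatrix}0\\ \mathrm iu_{i+1}/\sqrt{b_{i+1}}\end{bmatrix},\qquad A_i=\begin{bmatrix}1+\frac a{2i}&-\phi_i\\ \phi_i&1-\frac a{2i}-\phi_i^2\end{bmatrix},$$

where $\|\tilde A_i\|\lesssim\sigma\phi_i+\phi_i/i+i^{-2}$. Therefore $\sum_{i\ge i_0}\|\tilde A_i\|\lesssim\sigma i_0+1\lesssim1$.

We claim that all consecutive products of the matrices $A_i+\tilde A_i$, $i_0\le i<j$, have norm $O(1)$. First consider the interval of indices with $i\phi_i\ge1$. Put

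$$P_i=\begin{bmatrix}1&-c_i\\-c_i&1\end{bmatrix},\qquad c_i=\frac a{2i\phi_i}+\frac{\phi_i}2<0.6 .$$

For real $\psi$ we have $\phi_i\,\psi^{\rm T}P_i\psi=\det[\psi,A_i\psi]$. Hence $A_i^{\rm T}P_iA_i=(\det A_i)P_i\preceq P_i$. The two summands of $c_i$ are monotone, so $c_i$ has total variation below $1$. Measuring step $i$ in the norm defined by $P_i$ proves the claim on this interval.

For each remaining index, $A_i+\tilde A_i=I+O(1/i)$, and either $i<2i_0$ or $\kappa_0<i\phi_i<1$. In each of these two ranges, the largest index is at most a constant times the smallest. The claim follows.

For $i<2i_0$ we have $\phi_i\gtrsim1$. Thus $\sigma^2w_i=\phi_i^2\beta_i\gtrsim1$, and $\sum_{i<2i_0}|x_i|^2\lesssim\mathcal E$. Moreover, some $i\in[i_0,2i_0)$ has $\|\psi_i\|^2\lesssim\mathcal E/(\sigma i_0)$. We propagate from this index, using $\sum_{i\le j}1/b_i\lesssim j^{1-a}/H\le1$, and obtain

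$$\|\psi_l\|^2\lesssim\frac{\mathcal E}{\sigma i_0}+\frac{j^{1-a}}H\|u\|^2,\qquad2i_0\le l\le j .$$

Consequently,

$$\sum_{l=2i_0}^j|x_l|^2\lesssim\frac{j^{1-a}}{\kappa i_0}\mathcal E+\|u\|^2,\qquad|\lambda_j|^2\lesssim H^2\frac{j^a}{\kappa i_0}\mathcal E+m\|u\|^2 .$$

The equation $6a^2-2a-1=0$ is equivalent to each of the identities

$$\frac{1-a}{2a-1}=1+\frac1{2a},\qquad\frac a{2a-1}=2+\frac1{2a}.$$

They give $j^{1-a}\lesssim\kappa i_0$ and $j^a\lesssim\kappa^2i_0$. Hence

$$\sum_{l\le j}|x_l|^2\lesssim\mathcal E+\|u\|^2,\qquad|\lambda_j|\lesssim\Gamma(\sqrt{\mathcal E}+X).$$

If $j=m$, this is (7). Otherwise, (8) gives $\lambda_*\lesssim\Gamma(\sqrt{\mathcal E}+X)$, because $\kappa Hm^{1-a}\lesssim\Gamma^2$. Since $\sigma(j+1)^{3/2-3a}\Gamma\lesssim\sigma\kappa^{-3/2}\Gamma\lesssim1$, the second bound in (8) completes the proof of (7). ∎

### A.3. Proof of Theorem 1

Let $r_k$ be the distance from $(x^k,\lambda^k)$ to the consistent point with $y=y^k$, and let

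$$E_k=L\sum_{i\le m}\|x_i^k-y^k\|+\Big\|\sum_{i\le m}(\beta_i+q_i)\Delta x_i^k\Big\| .$$

We first bound the response of the smooth blocks to the motion of $y$.

**Lemma 4.** *If $C_1$ is a sufficiently large absolute constant, then there is an absolute constant $C_0$, independent of $C_2$, such that for all $K$,*

$$\sum_{k=1}^KE_k^2\le C_0^2\Lambda^2V^2\sum_{k=1}^K\|\Delta y^k\|^2+C_mr_0^2,\qquad\sum_{k=1}^Kr_k^2\le C_m\Big(\sum_{k=1}^K\|\Delta y^k\|^2+r_0^2\Big).$$

*Proof.* We extend the sequences to all $k\in\mathbb Z$. For $k>K$, freeze $y^k=y^K$ and continue the other updates, whose subproblems are strongly convex.

For $k\le0$, set $y^k=y^0$, and use the consistent point for $k\le-2$. Choose $\lambda^{-1}$ and then $x^{-1}$ so that (3) holds at $k=0$ and $k=-1$. Define $u_i^k$ for $k\le0$ by (2). Then $u_i^k=\nabla f_i(x_i^k)$, except for errors of size $C_mr_0$ at $k=-1,0$. In this proof, $x$ and $u$ collect the blocks $i\in[m]$.

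The increments satisfy the stable recursion of Appendix A.1 and vanish for $k\le-2$. Lemma 1 applies to each coordinate, after $u$, $\lambda$ and $v$ are divided by $\Lambda$. By Parseval's identity, the map $\Delta u\mapsto\Delta x$ has $\ell^2$ gain $O(1/\Lambda)$.

On any horizon $(-\infty,K']$, we also have $\|\Delta u\|\le L\|\Delta x\|+C_mr_0$. For large $C_1$, causality therefore gives

$$\|\Delta x\|_{\ell^2}\le C_m(\|\Delta y\|_{\ell^2}+r_0).$$

The same bound follows for $\Delta u$ and $\Delta\lambda$. By (2)–(3), $r_k\le C_m(\|\Delta x^k\|+\|\Delta\lambda^k\|)$ for $k\ge1$. This proves the second inequality.

For the first inequality, we use the seminorm

$$[\![x]\!]^2=\sum_{l=1}^{\lceil H\rceil}\frac1{l^2}\sum_{k}\|x^k-x^{k-l}\|^2\asymp\int_0^\pi\frac{\|\widehat{\Delta x}(\omega)\|^2}{\bar\sigma}\,d\omega .$$

The equivalence holds because $\sin^2(l\omega/2)/(l^2\sin^2(\omega/2))$ is at most $\min\{1,4/(l\sigma)^2\}$, and is at least $4/\pi^2$ when $l\omega\le\pi$. The Lipschitz property gives $[\![u]\!]\le L[\![x]\!]+C_mr_0$.

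Let $Y=[\![u]\!]/\Lambda+\sqrt V\|\Delta y\|_{\ell^2}$. Apply Lemma 1 to the Fourier transforms of the increments, and integrate. Since $x_i^k-y^k$ has transform $(\widehat{\Delta x_i}-\widehat{\Delta y})/s$, we obtain

$$[\![x]\!]\lesssim Y,\qquad\|E\|_{\ell^2}\lesssim\Lambda\sqrt V\,Y .$$

For large $C_1$, the first bound gives $Y\lesssim\sqrt V\|\Delta y\|_{\ell^2}+C_mr_0$. The second bound completes the proof. ∎

**Proof of Theorem 1.** Choose $C_2\ge4C_0$ large enough that $\beta_m+mL\le q_n/4$. Summing (2) over $i\in[n]$ gives

$$u_n^k+\sum_{i\le m}\nabla f_i(y^k)=-e^k-q_n\Delta y^k,\qquad\|e^k\|\le E_k .\tag{9}$$

The left side lies in $\partial\Phi(y^k)$, so $\rho_k\le2E_k+q_n\|\Delta y^k\|$. Since $y^k$ is a global minimizer of its subproblem, every $y'$ satisfies

$$g(y^k)\le g(y')+\langle u_n^k,y^k-y'\rangle+\tfrac12(q_n+\beta_m)\|y^k-y'\|^2.\tag{10}$$

Take $y'=y^{k-1}$, and use (9) and the smoothness of $\sum_if_i$. Then

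$$\Phi(y^k)-\Phi(y^{k-1})\le-\tfrac38q_n\|\Delta y^k\|^2+E_k\|\Delta y^k\|\le-\tfrac14q_n\|\Delta y^k\|^2+2E_k^2/q_n .$$

Lemma 4 may be started at any iteration. Hence, for $K<K'$,

$$\Phi(y^{K'})+\frac{q_n}8\sum_{k=K+1}^{K'}\|\Delta y^k\|^2\le\Phi(y^K)+C_mr_K^2.\tag{11}$$

If $r_0=0$, then $\|\rho\|_{\ell^2}\le\frac32q_n\|\Delta y\|_{\ell^2}$, and (11) gives (iii).

In general, (11) with $K=1$, coercivity and Lemma 4 show that the iterates are bounded. They also show that $\xi_k=r_k+E_k+\|\Delta y^k\|$ is square summable. By (11), $\Phi(y^k)$ has a limit $\Phi_\infty$. If $\bar y$ is a limit point of $y^k$, then (10) with $y'=\bar y$ and lower semicontinuity give $\Phi(\bar y)=\Phi_\infty$. Passing to the limit in (9) proves (i).

For (ii), let $\Sigma_K=\sum_{k\ge K}\xi_k^2$. By (11) and Lemma 4, there is a constant $C$ with

$$\Sigma_K\le C\max\{\xi_K^2,\ \Phi(y^K)-\Phi_\infty\}.$$

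We use the uniformized KL property (Bolte et al., 2014, Lemma 6). It gives a concave increasing function $\varphi$, with $\varphi(0)=0$, such that

$$\varphi'(\Phi(y^K)-\Phi_\infty)\operatorname{dist}(0,\partial\Phi(y^K))\ge1$$

for all large $K$ with $\Phi(y^K)>\Phi_\infty$. The distance is at most $C_m\xi_K$. Whichever term attains the maximum above, we obtain, for large $K$ with $\xi_K>0$,

$$\xi_K=\frac{\Sigma_K-\Sigma_{K+1}}{\xi_K}\le C_m(\Sigma_K-\Sigma_{K+1})\big(\Sigma_K^{-1/2}+\varphi'(\Sigma_K/C)\big).$$

The right side is summable by concavity. Hence $\sum_k(r_k+\|\Delta y^k\|)<\infty$. The consistent point is a Lipschitz function of $y$, so the iterates have finite length. ∎

### A.4. Proof of Lemma 2

Throughout this subsection, the parameters are safe. We test them on two families of problems with $d=1$.

- **Test 1.** Let $S\subseteq[m]$, and let $\Pi$ be the coordinate projection onto $S$. Take $0\le c\le L$ with $c<\min_{i\in S}M_i$. Let $g$ be the indicator of $\{0\}$, and let $f_i=0$ for $i\notin S$. For $i\in S$, let $f_i(x)=-cx^2/2$ if $|x|\le1$, and $f_i(x)=c(|x|-2)^2/2-c$ otherwise.
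- **Test 2.** Take $0<c<T(1)=M_n$. Let all $f_i=0$. Let $g(y)=-cy^2/2$ on $[-1,1]$, and $g=+\infty$ elsewhere.

In both tests, Assumption 1 holds and all subproblems are strongly convex. Near the origin, the iteration is linear. Its characteristic matrix is $\mathbf T_0(p)-c\Pi$ in Test 1. In Test 2, it is $\mathbf T(p)$ with $c$ subtracted from the last diagonal entry.

If this matrix were singular at a point with $\operatorname{Re}p=1/2$, a small kernel vector would give a bounded nonconvergent run $\operatorname{Re}(z^kx)$. Safety therefore excludes characteristic roots on this line. By Lemma 3(i) and oddness, there are also no roots with $\operatorname{Re}p<0$.

We shall use the following inequality. If $0\le\operatorname{Re}p_l\le1/2$ for all $l$, and $\tau\ge1$, then

$$\sum_l\operatorname{Re}p_l\le\frac\tau2\log\prod_l\Big|\frac{\tau+p_l}{\tau-p_l}\Big|+\log\prod_l\Big|1+\frac{p_l}\tau\Big| .\tag{12}$$

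To see this, note that root $l$ contributes at least $\tau^2\operatorname{Re}p_l/(\tau^2+|p_l|^2)$ to the first term. It contributes at least $\frac12|p_l|^2/(\tau^2+|p_l|^2)$ to the second.

For $t>1$, the matrix $\mathbf T(t)/t$ is diagonally similar to a symmetric matrix $\mathbf B$, with leading $m\times m$ block $\mathbf B_0$. Writing $\nu=\sqrt{1-t^{-2}}$, we have

$$x^{\rm T}\mathbf Bx=\nu\sum_{i\le m}\beta_i(x_i-x_{i+1})^2+\sum_{i\le n}\mu_ix_i^2,\qquad\frac{M_i}{2t^2}\le\mu_i\le\frac{M_i}{t^2},\qquad\sum_i\mu_i\le\frac W{t^2}+\frac W{t^4},\tag{13}$$

where $\mu_i=(1-\nu)(\beta_i+\beta_{i-1})+q_i/t^2$. Let $M=\operatorname{diag}(M_1,\dots,M_m)$.

**Lemma 5** (Curvature in the smooth blocks). *We have $L\sum_iR_i\le m$. Every segment with $t_S\ge2$ satisfies $\min\{t_S,Ln_SR_S\}\le3\mathcal N(t_S)+2$.*

*Proof.* The polynomial $p^m\det(\mathbf T_0(p)-c\Pi)/\det G$ is monic of degree $2m$. Its roots $p_l$ sum to $c\operatorname{tr}(\Pi G^{-1})=c\sum_{i\in S}R_i$. They lie on the imaginary axis for $c=0$, and they cannot cross $\operatorname{Re}p=1/2$ in the range of Test 1.

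At $c=\min_{i\in S}M_i$, the point $p=1$ is a root. By continuity, this value of $c$ exceeds $L$. Hence $0\le\operatorname{Re}p_l<1/2$ for all $c\in[0,L]$. Taking $S=[m]$ and $c=L$ proves the first claim.

Now let $S$ be a segment and $t=t_S\ge2$. For $i\in S$, compare $x_i$ with the entry of least modulus on $S$. The Cauchy–Schwarz inequality gives

$$|x_i|\le\sqrt{R_S/8}\,\sqrt{x^{\rm T}Gx}+\sqrt{x^{\rm T}Mx/M_S}.$$

By (13), $\mathbf B_0\succeq\frac12(G+M/t^2)$. Thus $x_i^2\le\frac12R_S\,x^{\rm T}\mathbf B_0x$, that is, $(\mathbf B_0^{-1})_{ii}\le R_S/2$.

Choose $c$ so that the sum of the roots is $\varsigma=\min\{t,L\sum_{i\in S}R_i\}$. The eigenvalues $\alpha_j$ of $c\Pi\mathbf T_0(t)^{-1}$ are nonnegative, and their sum is at most $\varsigma/(2t)\le1/2$. Moreover,

$$\prod_l(t\pm p_l)=D(t)\prod_j(1\pm\alpha_j).$$

We have $\log\frac{1+\alpha}{1-\alpha}\le2.2\alpha$ on $[0,1/2]$. Therefore (12) gives $\varsigma\le0.55\varsigma+\mathcal N(t)+1/2$. ∎

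**Lemma 6** (Curvature in the nonsmooth block). *Every segment with $t_S\ge2$ satisfies $t_S^2M_S\lesssim W\big(1+\int_0^{t_S}\mathcal N\big)$.*

*Proof.* The characteristic polynomial of Test 2 is $pD(p)(1-T(p)/c)$. It is monic of degree $2m+1$, and its roots sum to $W/c$. As $c\to0$, exactly $2m$ roots tend to the imaginary axis and one tends to $+\infty$.

Hence exactly one root has $\operatorname{Re}p>1/2$ for every $c\in(0,T(1))$. By continuity, at most one does for $c=T(1)$, and that root is $p=1$. Since $T(\infty)=0$, it follows that $F$ is strictly increasing on $[1,\infty)$.

Fix $t>1$ and take $c=T(t)$. The exceptional root is $t$, and the other roots $p_l$ sum to $h(t)$. For $1\le\tau<t$,

$$\prod_l(\tau\pm p_l)=\tau D(\tau)\,\frac{1\pm F(t)/F(\tau)}{\tau\pm t}.$$

Since $F(t)/F(\tau)\le t/\tau$, inequality (12) gives

$$h(t)\le\frac\tau2\log\Big(\frac{F(t)+F(\tau)}{F(t)-F(\tau)}\cdot\frac{t-\tau}{t+\tau}\Big)+\mathcal N(\tau).\tag{14}$$

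Letting $\tau\uparrow t$ yields $tF'/F\le\exp(2(\mathcal N-h)/t)$. We also have $tF'/F\le1$. Hence

$$tF'/F\le e^{-2h/t}+2\mathcal N/t\le t^2/F^2+2\mathcal N/t,$$

which rearranges to

$$(F^2-t^2)'\le4\mathcal NF^2/t^2.\tag{15}$$

Let $t_*$ be the least $t\ge1$ with $h(t)\le t$. If $t_*>8$, apply (14) with $t=4t_*$ and $\tau=t_*/8$. Here $h(t)\ge t_*/4=2\tau$ and $F(t)\ge2F(t_*)\ge2F(\tau)$. Thus $\mathcal N(t_*/8)\ge t_*/8$. In either case, since $\mathcal N$ is nonincreasing,

$$t^2\le64\Big(1+\int_0^t\mathcal N\Big),\qquad1\le t\le t_* .$$

For $t\ge t_*$ we have $F(t)\le2t$, so (15) gives $F(t)^2-t^2\le3t_*^2+16\int_{t_*}^t\mathcal N$. Combining the two ranges, we obtain

$$t^2\Big(1-\frac{tT(t)}W\Big)=t^2\Big(1-\frac t{F(t)}\Big)\lesssim1+\int_0^t\mathcal N,\qquad t\ge1.\tag{16}$$

Finally, let $t=t_S$. As a Schur complement, $T(t)/t=\min\{x^{\rm T}\mathbf Bx:x_n=1\}$. Insert $x_i=\max\{0,1-R_i/R_S\}$, which vanishes on $S$. By (13),

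$$tT(t)\le\frac{t^2}{R_S}+W+\frac W{t^2}-\frac{M_S}2=W+\frac W{t^2}-\frac38M_S .$$

Together with (16), this proves the lemma. ∎

**Proof of Lemma 2.** The first claim is contained in Lemma 5. It gives $1/W\le R_i\le m/L$, so there are $O(\log m)$ segments. On a segment $S=\{i_1,\dots,i_2\}$, we have

$$\sum_{i_1\le i<i_2}\frac1{\beta_i}\le\frac{R_S}8,\qquad\sum_{i_1\le i<i_2}\beta_i\le M_S .$$

The Cauchy–Schwarz inequality gives $n_S-1\le t_S$.

It remains to bound $\mathcal N$. For $t\ge1$, (13) gives

$$\mathcal N(t)\le\log\det(I+t^{-2}M^{1/2}G^{-1}M^{1/2}).$$

The matrix $G^{-1}$ is the covariance of a Brownian motion at the times $R_i$. Put $k_S=\min\{n_S,\lceil t_S/t\rceil\}$. If $k_S=n_S$, mark all the times in $S$. Otherwise, mark at most $k_S$ of them so that each time in $S$ is within $R_S/(8k_S)$ of a marked one.

Conditioning on the values at the marked times gives $G^{-1}=\Xi_1+\Xi_2$, with $\Xi_1,\Xi_2\succeq0$ and

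$$\operatorname{rank}\Xi_1\le\sum_Sk_S,\qquad t^{-2}\operatorname{tr}(M\Xi_2)\le\sum_{S:\,k_S<n_S}\frac{t_S^2}{t^2k_S}\le\sum_Sk_S .$$

Also $\operatorname{tr}(M\Xi_1)\le\operatorname{tr}(MG^{-1})\le2m^5$. For $A,B\succeq0$, we have $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$. Therefore

$$\mathcal N(t)\lesssim\log m\sum_Sk_S\lesssim J(t)\log^2m,\qquad t\ge1 .$$

With Lemma 5, this proves (4).

The function $tJ(t)$ is nondecreasing, and $\log t_S\lesssim\log m$. For $\tau\le1$, Lemma 3(ii) gives $\mathcal N(\tau)\le\mathcal N(1)+2m\log(1/\tau)$. Hence

$$1+\int_0^{t_S}\mathcal N\lesssim m+t_SJ(t_S)\log^3m .$$

The hypothesis on $t_S$ absorbs the term $m$, and Lemma 6 gives (5). ∎

### A.5. Proof of Theorem 2

We may assume $W\le Lm^4$. We may also assume that $m$ is large, since $W\ge1/R_m\ge L/m$.

**Arbitrary penalties.** Let $\theta=2a-1$, so that $3\theta=(1-\theta)/(1+\theta)$. Choose a segment $S$ that maximizes $\Theta=n_S^\theta t_S$. Some segment has $n_{S'}\gtrsim m/\log m$ and $t_{S'}\ge n_{S'}-1$. Thus

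$$\Theta\gtrsim(m/\log m)^{2a},\qquad t_S\ge\Theta/m^\theta\gtrsim m/\log^2m .$$

By maximality, every segment $S'$ satisfies

$$\min\{n_{S'},t_{S'}/t_S\}\le\big(n_{S'}^\theta t_{S'}/t_S\big)^{1/(1+\theta)}\le n_S^{\theta/(1+\theta)} .$$

Hence $J(t_S)\le2n_S^{\theta/(1+\theta)}\le2\sqrt m$. For large $m$, the minimum in (4) therefore cannot equal $t_S$. Multiplying (4) by (5) and using $R_SM_S=8t_S^2$, we get

$$W\log^5m\gtrsim\frac{Ln_St_S^3}{J(t_S)^2}\gtrsim Ln_S^{3\theta}t_S^3=L\Theta^3\gtrsim L\Big(\frac m{\log m}\Big)^{1+\sqrt7}.$$

This proves the first bound.

**A common penalty $\beta$.** Now $R_i=(n-i)/\beta$, and Lemma 2 gives $\beta\ge Lm/2$. Some segment $S_0$ has $n_{S_0}\gtrsim m$ and $R_{S_0}\gtrsim m/\beta$, and hence $t_{S_0}\gtrsim m$. Let $\bar t=\max_St_S$, so that $J(\bar t)\le2$. Apply (5) to a segment attaining $\bar t$. Since $R_S\le m/\beta$, we get

$$\beta\bar t^{\,3}/m\lesssim W\log^3m .$$

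In particular, $\bar t\lesssim m^{4/3}\log m$, so $J(t_{S_0})\lesssim\bar t/m\lesssim\sqrt m$. Inequality (4) for $S_0$ then gives

$$Lm^2/\beta\lesssim(\bar t/m)\log^2m .$$

The product of the last two displays is $W\log^5m\gtrsim Lm^2\bar t^{\,2}\gtrsim Lm^4$. ∎

### A.6. Proof of Theorem 3

Take $d=1$ and $f_i=0$. Let $g(y)=-2\varepsilon y$ for $|y|\le\delta/(2\varepsilon)$, and $g=+\infty$ elsewhere. Start at the origin, which is consistent and has gap $\delta$. While $y^k$ is in the interior of the interval, $\rho_k\ge2\varepsilon$.

During that time, $y^k=2\varepsilon\tilde y^k$, where $\tilde y$ solves (2)–(3) with $u_n^k=-1$ and does not depend on $\varepsilon$. The constant sequence $1$ has $z$-transform $p$. Hence $\Delta\tilde y$ has transform

$$\frac1{T(p)}=\frac{p+h(p)}W .$$

By Lemma 3(iii), all poles of $h$ correspond to points with $|z|<1$. Thus $\Delta\tilde y^k\to1/W$. Reaching the boundary takes $(1+o(1))W\delta/(4\varepsilon^2)$ iterations as $\varepsilon\to0$, so $\mathcal C\ge W/(4L)$.

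The lower bounds now follow from Theorem 2. Both rules in Table 1 are safe by Theorem 1(ii), and they have $\mathcal C\le18q_n/L\lesssim V$ by Theorem 1(iii). This gives the upper bounds. ∎
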